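# UNDECIDABLE PARSING WITH OFF-LINE PARSABLE GRAMMARS OVER CYCLIC FEATURE STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wintner and Francez proposed an off-line parsability condition to make chart parsing with typed feature structures terminate. They later observed that their argument needs acyclic structures. We show that when unification may create cycles, no other algorithm can take the place of their parser. With the condition imposed on the items a bottom-up parser can build, which is how their proof uses it, off-line parsable grammars generate **every recursively enumerable set of non-empty strings**.

Two fixed rules over two features suffice, and only the lexicon depends on the language. The rules, the lexicon and the start symbol are themselves acyclic. Moreover, any two items with the same span, rule and dot position are comparable under subsumption.

## 1 Introduction

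Recognition is undecidable for unrestricted unification grammars, and *off-line parsability* conditions are meant to restore decidability ([7, 11]). The classical conditions limit the size of derivations. Johnson's puts recognition in NP, and relaxed versions capture NP and larger time classes ([12]). Wintner and Francez ([14]) introduced a condition of a different kind for typed feature structures (TFSs). It bounds the number of pairwise *incomparable* analyses of a substring, and leaves the comparable ones to the parser's subsumption check.

Their formalism admits cyclic structures, and theorem 4.24 of [14] asserts that the parser terminates for every grammar satisfying the condition. They subsequently showed that subsumption of cyclic TFSs is not well-founded. They renamed the condition *weak* off-line parsability and restricted the theorem to acyclic structures ([15, 16]).

The restriction is a real one, since many implementations do not check for cycles ([16]). One might hope to remove it with a better algorithm. An infinite descending chain of items consists of ever more general versions of one analysis, and a parser might detect such a chain and summarize it. In this paper we show that no such algorithm exists.

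The closest earlier results are the descending chain of [16, theorem 3.5] and the undecidability and universality of programs with one binary Horn clause ([4, 5]). The former is an obstacle to one kind of parser. The latter impose no order on the derived facts, but we borrow their encoding of Conway's affine iterations ([3]) by lists that grow at different speeds. For some variants of off-line parsability it is undecidable whether a grammar satisfies them ([6]). That is a different question: our grammars provably satisfy the condition, and it is their languages that are undecidable.

Section 2 fixes the formalism and the precise form of the condition. Section 3 expresses membership in a recursively enumerable (r.e.) set as finiteness of a component in a graph on the natural numbers. Section 4 turns this graph into a grammar and proves the grammar correct. The appendix gives small examples. Our contributions are:

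- A proof that, when cycles are allowed, the grammars that are off-line parsable in the sense of definition 2.4 generate exactly the r.e. sets of non-empty strings;
- A construction that achieves this with two fixed rules and no incomparable items of equal span, rule and dot position, whereas one rule does not suffice;
- A finite family of affine relations, with the input appearing only as an additive shift, that recognizes an arbitrary r.e. set.

## 2 Feature Structures and Charts

### 2.1 Types, Terms and Unification

We follow [2, 14]. An abstract multi-rooted structure (AMRS) is, for our purposes, a finite feature graph with a sequence of roots, taken up to isomorphism. We write $A \preceq B$ if $A$ subsumes $B$, and $(A,j)\sqcup B$ for the result of unifying the $j$-th element of $A$ with $B$. As in [14], unification has no occurs check and fails only on a type clash.

We use a single signature. Its consistent types are $\bot$ and two incompatible subtypes, **nil** and **pair**. The features 1ST and RST are appropriate for **pair** only, with value $\bot$. All our graphs are totally well-typed. Thus a node is an *open leaf* (of type $\bot$), a **nil** leaf, or a **pair** with both arcs.

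A **term** is a variable, $\mathit{nil}$, or $\langle t_1,t_2\rangle$. Tuples nest to the right: $\langle t_1,\dots,t_m\rangle=\langle t_1,\langle t_2,\dots,t_m\rangle\rangle$ and $\langle t\rangle=t$. Each $\ast$ is a new variable, and $\ast^m$ stands for $m$ of them. A sequence of variables such as $\bar n$ is spliced into the tuple in which it occurs.

**Definition 2.1 (Systems)** *A **system** $E$ is a finite set of equations between terms. A **solution** in a graph assigns a node to every variable and to every occurrence of a non-variable subterm, such that:*

- *occurrences of $\mathit{nil}$ get **nil** nodes;*
- *an occurrence of $\langle t_1,t_2\rangle$ gets a **pair** whose arcs lead to the nodes of $t_1$ and $t_2$;*
- *the two sides of each equation get the same node.*

To find the most general solution, draw the terms as trees with shared variables, merge the two sides of each equation, and keep merging the corresponding children of merged pairs. The system is solvable iff no **nil** is merged with a **pair**. We write $[t_1,\dots,t_m\mid E]$ for the AMRS accessible from the root terms $t_1,\dots,t_m$ in the result. It subsumes the structure that any solution induces at these roots.

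This merging process is unification. The order of the merges is immaterial, and they propagate only forward along arcs. We use the following standard consequences.

- **Composition.** For descriptions with disjoint variables, $([\bar t\mid E],j)\sqcup[t\mid F]=[\bar t\mid E,F,t_j=t]$. The unification fails iff this system is unsolvable.
- **Locality.** Suppose a solvable subsystem $E$ shares only the variables $\bar x$ with the other equations and the root terms. Then it can be replaced by any $E'$ with $[\bar x\mid E']=[\bar x\mid E]$ whose other variables are new.
- **Monotonicity.** If $A\preceq A'$, $B\preceq B'$ and $(A',j)\sqcup B'$ succeeds, then $(A,j)\sqcup B$ succeeds and subsumes it.

### 2.2 Items and Off-line Parsability

A rule is an AMRS of length at least 2 whose last element is its head. A grammar consists of finitely many rules, a start symbol $A_s$, and a lexicon giving one category $C(\sigma)$ to each $\sigma$ in a finite set WORDS.

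An item $[i,\langle A,k\rangle,j]$ has span $(i,j)$, AMRS $A$ and dot position $k$. It is complete if $k=len(A)-1$, and active otherwise. Its head is the last element of $A$. One item subsumes another if their spans and dots agree and their AMRSs are related by $\preceq$.

For an input $w=w_1\cdots w_n$ with $n\ge1$, the initial state contains the lexical items $[i-1,\langle C(w_i),0\rangle,i]$ and the predictions $[i,\langle\rho,0\rangle,i]$ for all rules $\rho$. **Dot movement** takes an active item $[i,\langle A,k\rangle,l]$ and a complete item with span $(l,j)$ and head $B$. If the unification succeeds, it yields $[i,\langle(A,k+1)\sqcup B,\,k+1\rangle,j]$.

**Definition 2.2 (Generated items, language)** *The **generated** items are the closure of the initial state under dot movement, with no subsumption check. A string $w$ is in $L(G)$ if some generated complete item with span $(0,n)$ has a head that unifies with $A_s$.*

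By composition, this says that $w$ has a parse tree whose unifications, including that of the root with $A_s$, jointly succeed.

In each transition, the parser of [14] adds all results of dot movement that no item of the current state subsumes. It *succeeds* if some state contains a complete item with span $(0,n)$ whose head is subsumed by $A_s$. This test is stricter than unifiability, and we shall cover both.

**Lemma 2.3** *Every item in a state is generated, and every generated item is subsumed by an item in some state.*

**Proof:** The first claim is immediate. For the second, let $z$ result from $x$ and $y$. By induction some state contains items subsuming $x$ and $y$. By monotonicity, dot movement on these gives an item $z'$ subsuming $z$. Either $z'$ enters the next state, or an item already present subsumes it. ∎

**Definition 2.4 (Off-line parsability)** *A grammar is **off-line parsable** if there is a function $f$, defined on the AMRSs no longer than its longest rule, such that:*

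- *the range of $f$ is finite, and $f(A)\preceq A$ for all $A$;*
- *for every input, if two generated items with the same span have incomparable AMRSs $A$ and $B$, then $f(A)\ne f(B)$.*

This is definition 4.23 of [14], restricted to generated items. Some restriction is necessary. The original asks for $f$ on all AMRSs, and since subsumption preserves length, no such $f$ has finite range. The termination proof in [14] invokes the condition only for generated items, and the example of a weakly off-line parsable grammar in [15] is justified by the structures its rule creates. We make no claim about versions that also constrain structures the parser cannot build.

**Definition 2.5 (Totally ordered grammars)** *A grammar is **totally ordered** if, for every input, any two generated items with the same span, length and dot position are comparable.*

## 3 Affine Graphs

**Definition 3.1 (Links)** *A **link** is a tuple of integers $(a,b,a',b',\varepsilon)$ with $a,a'\ge1$, $b,b'\ge0$ and $\varepsilon\in\{0,1\}$. For a finite set $\Lambda$ of links and $M\ge1$, $\Gamma_\Lambda(M)$ is the undirected graph on $\{0,1,2,\dots\}$ with the edges*
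$$\{ai+b,\ a'i+b'+\varepsilon M\}\qquad\text{for } (a,b,a',b',\varepsilon)\in\Lambda \text{ and } i\ge0.$$

Such graphs can simulate counter machines by the prime coding of [3, 9]. That coding needs the input in an exponent, and the one-register machines it produces cannot put it there themselves ([10]). Our grammar will supply only the positional value of the input. We therefore let the graph enumerate candidates, and use the shift $M$ to compare each candidate with the input.

For $y\in\{2,4\}^+$, let $N(y)$ be the number written $y$ in base 7. It is even. For $S\ge1$, let $\ell(S)$ be the least significant non-zero digit of $S$ in base 7.

**Lemma 3.2** *Let $y,y'\in\{2,4\}^+$ and $l=|y'|$. If $R\ge1$ and $R\equiv7^l-N(y')\pmod{7^{l+1}}$, then $\ell(R+N(y))=1$ iff $y=y'$.*

**Proof:** Put $m=6\cdot7^l+N(y')$, so that $R+N(y)\equiv N(y)-m\pmod{7^{l+1}}$. The digits of $N(y)$, padded with zeros, lie in $\{0,2,4\}$, while digit $l$ of $m$ is 6. So the lowest position $j$ at which the two numbers differ is at most $l$, and $\ell(R+N(y))$ is the difference of their $j$-th digits modulo 7.

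If $j<l$, the digit of $m$ is 2 or 4, and the difference is 2, 3 or 5. If $j=l$, the difference is 1, 3 or 5 according as the digit of $N(y)$ is 0, 2 or 4. Hence it is 1 exactly when $y$ ends in $y'$ and has no further digit. ∎

**Lemma 3.3** *For every r.e. set $K\subseteq\{2,4\}^+$ there is a decidable set $Y$ of natural numbers such that, for all $y\in\{2,4\}^+$, $y\in K$ iff $\ell(3^t+N(y))=1$ for some $t\in Y$.*

**Proof:** Fix an enumeration of $K$. Put $t\in Y$ if some $y'$ listed within $t$ steps satisfies
$$3^t\equiv7^{|y'|}-N(y')\pmod{7^{|y'|+1}}.$$
If $t\in Y$ and $\ell(3^t+N(y))=1$, then lemma 3.2 gives $y=y'\in K$.

Conversely, let $y\in K$. Since 3 has order 6 modulo 7 and $3^6\not\equiv1\pmod{49}$, it is a primitive root modulo every power of 7. The number $7^{|y|}-N(y)$ is prime to 7, so the congruence with $y'=y$ has arbitrarily large solutions $t$. A large enough one lies in $Y$, and lemma 3.2 applies. ∎

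**Definition 3.4 (Testers)** *A **tester** has finitely many states, including $\mathsf{in}$ and $\mathsf{no}$. Its configurations are pairs $(q,R)$ of a state and a register value $R\ge1$. It has finitely many instructions $(q,ai+b)\mapsto(q',a'i+b')$ with $a,b,a',b'\ge1$, each providing one step for every $i\ge0$. We require that:*

- *at most one step leaves any configuration, and none leaves the state $\mathsf{no}$;*
- *no step decreases the register;*
- *for every $R$ the run from $(\mathsf{in},R)$ ends, in a configuration $F(R)$, and $F$ is injective.*

*The tester **rejects** $R$ if the state of $F(R)$ is $\mathsf{no}$.*

**Lemma 3.5** *(1) There is a tester $D$ that rejects an odd number $S$ iff $\ell(S)\ne1$. (2) For every decidable $Y$ there is a tester $T$ that rejects $3^t$ iff $t\notin Y$.*

**Proof:** (1) The instructions are
$$(\mathsf{in},2i+1)\mapsto(\mathsf{div},2i+1),\qquad(\mathsf{div},7i+7)\mapsto(\mathsf{div},8i+8),$$
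$$(\mathsf{div},7i+b)\mapsto(\mathsf{no},7i+b)\quad\text{for }2\le b\le6.$$
For even $S$ the run ends at once. For odd $S=7^vS'$ with $7\nmid S'$, it ends with register $8^vS'\equiv\ell(S)\pmod 7$. The final state is $\mathsf{div}$ if $\ell(S)=1$, and $\mathsf{no}$ otherwise. Since $S'$ is odd, $8^vS'$ determines $S$.

(2) Deterministic counter machines with increment and test-and-decrement instructions compute all recursive functions, given enough counters ([9]). Take one that starts with $t$ in its first counter and zero in the others, always halts with $t$ back in the first counter, and halts in state $\mathsf{no}$ iff $t\notin Y$.

Represent the counters as the exponents of distinct primes $g_1=3,g_2,\dots,g_l$, and let $g$ be a prime larger than all of these. An increment of counter $j$ multiplies the register by $gg_j$. A test-and-decrement multiplies it by $g/g_j$ if $g_j$ divides it and by $g$ otherwise, and branches accordingly. From a new state $\mathsf{in}$, pass to the initial state with the register unchanged, provided none of $g_2,\dots,g_l,g$ divides it.

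Each of these operations is a finite set of instructions, one per residue class, and none decreases the register. If $R$ is not admitted, the run ends at $(\mathsf{in},R)$. Otherwise it simulates the machine on the exponent of 3 in $R$. The final register is then $R$ times a product of powers of $g_2,\dots,g_l,g$, and so determines $R$. ∎

We now glue a tester to its mirror image, a device from reversible and symmetric computation ([1, 8]). The **double** of a tester $T$ is an undirected graph on two copies of its configurations, the second with primed states. It has an edge for every step in either copy, and an edge between $(\mathsf{no},R)$ and $(\mathsf{no}',R)$ for every $R$. Let $Z_T(R)$ be the union of the components of $(\mathsf{in},R)$ and $(\mathsf{in}',R)$.

**Lemma 3.6** *The sets $Z_T(R)$ are finite and pairwise disjoint. The vertices $(\mathsf{in},R)$ and $(\mathsf{in}',R)$ are connected iff $T$ rejects $R$.*

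**Proof:** By determinism, the component of $(\mathsf{in},R)$ within one copy consists of the configurations whose runs end in $F(R)$. Their registers are at most that of $F(R)$, so there are finitely many. These components are disjoint because $F$ is injective. The only member of such a component that can have state $\mathsf{no}$ is $F(R)$. So the component is joined to its mirror image if $R$ is rejected, and to nothing otherwise. ∎

**Theorem 3.7** *For every r.e. set $K\subseteq\{2,4\}^+$ there are a finite non-empty set $\Lambda$ of links and a number $\kappa\ge1$ such that, for all $y\in\{2,4\}^+$, $y\in K$ iff the component of $0$ in $\Gamma_\Lambda(\kappa N(y))$ is finite.*

**Proof:** Take $Y$, $T$ and $D$ from lemmas 3.3 and 3.5, and write $N=N(y)$. To the disjoint union of the doubles of $T$ and $D$, add for all $R\ge1$ a vertex $(\mathsf{rail},R)$ and the edges
$$\{(\mathsf{rail},R),(\mathsf{in}_T,R)\},\qquad\{(\mathsf{rail},3R),(\mathsf{in}'_T,R)\},$$
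$$\{(\mathsf{rail},R),(\mathsf{in}_D,R+N)\},\qquad\{(\mathsf{rail},3R),(\mathsf{in}'_D,R+N)\}.$$

By lemma 3.6, the blocks $B_R=Z_T(R)\cup Z_D(R+N)$ are finite and disjoint. The edges leaving $B_R$ go only to $(\mathsf{rail},R)$ and $(\mathsf{rail},3R)$. The component of $(\mathsf{rail},1)$ is therefore confined to the sequence
$$(\mathsf{rail},1),\ B_1,\ (\mathsf{rail},3),\ B_3,\ (\mathsf{rail},9),\ \dots$$
The block $B_{3^t}$ can be crossed iff $T$ rejects $3^t$ or $D$ rejects the odd number $3^t+N$. So the component is finite iff some $t\in Y$ has $\ell(3^t+N)=1$, that is, iff $y\in K$.

The edges fall into finitely many families $\{(q,ai+b),(q',a'i+b'+\varepsilon N)\}$, $i\ge0$, where $a,b,a',b'\ge1$ and $\varepsilon$ do not depend on $y$. Number all the states $0,\dots,\kappa-1$ with $\mathsf{rail}=0$, and rename $(q,R)$ as $\kappa(R-1)+q$. This bijection sends $(\mathsf{rail},1)$ to 0. With $M=\kappa N$, it turns the family above into the link
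$$(\kappa a,\ \kappa(b-1)+q,\ \kappa a',\ \kappa(b'-1)+q',\ \varepsilon).\qquad∎$$

## 4 A Universal Grammar

Let $W_0,W_1,\dots$ be a standard enumeration of the r.e. subsets of $\{2,4\}^*$. Let $K$ be the r.e. set of strings $2^\iota4y$ with $y\in W_\iota$. Fix $\Lambda$ and $\kappa$ for this $K$ by theorem 3.7, and put $r=|\Lambda|$.

A phrase will carry a number $M$ that codes its yield. It will also carry the first $k$ edges of each link, with everything beyond them collapsed into a single cyclic node. Increasing $k$ undoes part of the collapse, and so makes the phrase *more general*. The start symbol places $\mathit{nil}$ at vertex 0. This is consistent only if the component of 0 stays clear of the collapsed part.

### 4.1 Numerals and Phrases

In the following systems, variables that are not displayed as arguments are new at each use.

**Definition 4.1 (Numerals, supplies, wires)** *For $M\ge1$, the **numeral** $\mathrm{Num}_M(c_0,u_0,c_M,u_M)$ is the system*
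$$c_j=\langle\langle\ast,u_j,u_{j+1}\rangle,c_{j+1}\rangle\qquad(0\le j<M).$$
*The **supply** $\mathrm{Sup}_k(s_0,s_k)$ consists of the layers*
$$s_j=\langle\langle\ast,\langle e_j,v_j,\ast\rangle,\langle e'_j,v'_j,\ast\rangle\rangle,s_{j+1}\rangle,\qquad\mathrm{Num}_7(e_j,v_j,e'_j,v'_j)\qquad(0\le j<k).$$
*The **wires** $\mathrm{Wire}_k(\bar p_0;\bar p_k)$, where $\bar p_i=(p_i^\lambda,q_i^\lambda)_{\lambda\in\Lambda}$, consist of the layers*
$$p_i^\lambda=\langle\langle x_i^\lambda,\ast\rangle,\ast^{a-1},p_{i+1}^\lambda\rangle,\qquad q_i^\lambda=\langle\langle x_i^\lambda,\ast\rangle,\ast^{a'-1},q_{i+1}^\lambda\rangle\qquad(0\le i<k)$$
*for all $\lambda=(a,b,a',b',\varepsilon)\in\Lambda$. For $k=0$, supplies and wires simply equate their initial and final arguments.*

Numerals are difference lists. Identifying the last two arguments of $\mathrm{Num}_M$ with the first two of $\mathrm{Num}_{M'}$ gives $\mathrm{Num}_{M+M'}$. They are multiplied by unifying them with a supply.

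**Definition 4.2 (Steps)** *For $d\ge1$, $\bar n=(c,u,c',u')$ and $\hat n=(\hat c,\hat u,\hat c',\hat u')$, the system $\mathrm{Step}_d(\bar n,s;\hat n,\hat s)$ is*
$$c=s,\qquad c'=\hat s,\qquad u=\langle\hat c,\hat u,\ast\rangle,\qquad u'=\langle e,v,\mathit{nil}\rangle,\qquad\mathrm{Num}_d(e,v,\hat c',\hat u').$$

**Lemma 4.3 (Multiplication)** *Let $E$ consist of $\mathrm{Num}_M(\bar n)$, $\mathrm{Sup}_k(s,o)$ and $\mathrm{Step}_d(\bar n,s;\hat n,\hat s)$.*

1. *If $k\ge M$, then $E$ is solvable and $[\hat n,\hat s,o\mid E]=[\hat n,\hat s,o\mid\mathrm{Num}_{7M+d}(\hat n),\mathrm{Sup}_{k-M}(\hat s,o)]$.*
2. *If $k<M$, then $E$ together with $o=\langle o,o\rangle$ is unsolvable.*

**Proof:** The equation $c=s$ merges $c_j$ with $s_j$ for all $j\le\min(M,k)$.

(1) We get $\hat s=c_M=s_M$. For $j<M$ we get $u_j=\langle e_j,v_j,\ast\rangle$ and $u_{j+1}=\langle e'_j,v'_j,\ast\rangle$. Comparing the two descriptions of each of $u_0,\dots,u_M$ gives
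$$(\hat c,\hat u)=(e_0,v_0),\qquad(e'_j,v'_j)=(e_{j+1},v_{j+1})\ \text{ for } j<M-1,\qquad(e'_{M-1},v'_{M-1})=(e,v),$$
and binds some anonymous variables. Each of these identifications has an open leaf on one side, so no further merges occur. Thus $M$ copies of $\mathrm{Num}_7$ and one of $\mathrm{Num}_d$ are concatenated, and the last $k-M$ layers are untouched. Nothing else is accessible from $\hat n,\hat s,o$.

(2) Here $c_k=o$. Both arcs of $o$ return to $o$, so $c_{M-1}=o$ and hence $u'=u_M=o$. Then $u'=\langle e,v,\mathit{nil}\rangle$ merges $\mathit{nil}$ with the pair $o$. ∎

So with a supply that ends in a loop, a step either fails or returns a numeral that does not depend on $k$. This is what will keep the chart totally ordered.

**Definition 4.4 (Phrases)** *For $M\ge1$ and $k\ge0$,*
$$P(M,k)=[\,\langle\mathit{nil},\bar n,s,\bar p\rangle\mid\mathrm{Num}_M(\bar n),\ \mathrm{Sup}_k(s,o),\ \mathrm{Wire}_k(\bar p;o,\dots,o),\ o=\langle o,o\rangle\,].$$

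**Lemma 4.5** *$P(M,k+1)$ strictly subsumes $P(M,k)$.*

**Proof:** We solve the system for $P(M,k+1)$ in the graph of $P(M,k)$. Send the root tuple, the numeral, $o$ and the first $k$ layers to their counterparts. Send everything in the last layer of the supply and of the wires to $o$. This is a solution because no layer mentions $\mathit{nil}$. The two structures are different, since $P(M,k+1)$ has more nodes. ∎

### 4.2 Rules and Lexicon

**Definition 4.6 (Rules and start symbol)** *The unary rule $\upsilon$ and the binary rule $\beta$ are*
$$\upsilon:\quad\langle\mathit{nil},\bar n,s,\bar p\rangle\ \Rightarrow\ \langle\mathit{nil},\bar n,\hat s,\hat p\rangle\qquad\text{where }\mathrm{Sup}_1(\hat s,s),\ \mathrm{Wire}_1(\hat p;\bar p),$$
$$\beta:\quad\langle\ast,x\rangle\quad\langle\langle x,y,z,z\rangle,\ast\rangle\ \Rightarrow\ \langle\mathit{nil},y\rangle.$$
*The start symbol is $A_s=[\langle\ast,c,\ast,c',\ast,\ast,\bar p\rangle\mid E_s]$, with $\bar p=(p^\lambda,q^\lambda)_{\lambda\in\Lambda}$. The system $E_s$ contains $c=\langle\langle\mathit{nil},\ast\rangle,\ast\rangle$ and, for every $\lambda=(a,b,a',b',\varepsilon)\in\Lambda$:*

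- *$c=\langle\ast^b,p^\lambda\rangle$;*
- *$c=\langle\ast^{b'},q^\lambda\rangle$ if $\varepsilon=0$, and $c'=\langle\ast^{b'},q^\lambda\rangle$ if $\varepsilon=1$.*

Both rules are acyclic. So is $A_s$, because $E_s$ only describes two finite open lists with pointers into them. Apart from the repeated $z$, the rule $\beta$ is functional application, as in categorial unification grammar ([13]).

Now let $L\subseteq\text{WORDS}^+$ be r.e. Choose $m\ge1$ and an injection $h:\text{WORDS}\to\{2,4\}^m$, and extend $h$ to strings. Choose $\iota$ with $W_\iota=h(L)$, and put $M(w)=\kappa N(2^\iota4h(w))$. By theorem 3.7,
$$w\in L\iff\text{the component of }0\text{ in }\Gamma_\Lambda(M(w))\text{ is finite.}\tag{1}$$

For a word $\sigma$ with $h(\sigma)=d_1\cdots d_m$ and a number $M\ge1$, let $M_0=M$ and $M_t=7M_{t-1}+\kappa d_t$. Write $M\circ\sigma=M_m$ and $\mathrm{cost}(M,\sigma)=M_0+\dots+M_{m-1}$. Then $M(w\sigma)=M(w)\circ\sigma$. Let $k_0$ be the maximum of $\mathrm{cost}(M(\tau),\sigma)$ over all words $\tau,\sigma$.

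**Definition 4.7 (Lexicon)** *The category $C(\sigma)$ has the root term $\langle\mathit{tag},\bar n,s,\zeta\rangle$, where $\zeta=\ast$ if $\sigma\in L$ and $\zeta=\mathit{nil}$ otherwise, and*
$$\mathit{tag}=\big\langle\ \langle\bar n^0,s^0,\ast\rangle,\ \ \langle\bar n^m,\underbrace{o',\dots,o'}_{2r+1}\rangle,\ \ o',\ \ \langle o',o'\rangle\ \big\rangle.$$
*Its equations are $\mathrm{Num}_{M(\sigma)}(\bar n)$, $\mathrm{Sup}_{k_0}(s,\ast)$, and $\mathrm{Step}_{\kappa d_t}(\bar n^{t-1},s^{t-1};\bar n^t,s^t)$ for $1\le t\le m$.*

The tag is used when the word is a right daughter, and the numeral and supply when it is a left daughter.

Each category is consistent and acyclic. Within the steps, the equations between two variables identify only open leaves. Every other variable is defined at most once, in terms of open leaves, later cells of a list, or variables of the next step. A cycle first appears when $\beta$ equates $o'$ with $\langle o',o'\rangle$.

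Let $G$ be the grammar with the rules $\upsilon,\beta$, the start symbol $A_s$ and this lexicon.

**Lemma 4.8 (Rule application)**

1. *The body of $\upsilon$ unifies with no $C(\sigma)$. With $P(M,k)$ it gives the head $P(M,k+1)$.*
2. *The first element of $\beta$ unifies with every phrase and every category. The second unifies with no phrase.*
3. *On $P(M,k)$ and $C(\sigma)$, the rule $\beta$ succeeds iff $k\ge\mathrm{cost}(M,\sigma)$, and then gives the head $P(M\circ\sigma,0)$.*
4. *On $C(\tau)$ and $C(\sigma)$, it succeeds and gives the head $P(M(\tau\sigma),0)$.*

**Proof:** The first component of a phrase is $\mathit{nil}$, and that of a category is a pair. This accounts for the failures in (1) and (2). The term $\langle\ast,x\rangle$ unifies with any pair. Unifying the body of $\upsilon$ with a phrase only binds its distinct variables, and the head puts one new layer in front of the supply and the wires.

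In (3), unification with $C(\sigma)$ yields
$$o'=\langle o',o'\rangle,\qquad y=\langle\bar n^m,o',\dots,o'\rangle,\qquad x=\langle\bar n^0,s^0,\ast\rangle.$$
The last equation identifies $\bar n^0$ and $s^0$ with the numeral and the supply of the left daughter, and binds $\ast$ to its remaining components. It remains to solve $\mathrm{Num}_M(\bar n^0)$, $\mathrm{Sup}_k(s^0,o)$ and the $m$ steps. The wires and the loop $o=\langle o,o\rangle$ share only $o$ with these equations.

By locality we may apply lemma 4.3 to the steps in turn. Step $t$ consumes $M_{t-1}$ layers. If $k<\mathrm{cost}(M,\sigma)$, the first step that lacks layers makes the system unsolvable. Otherwise the equations reduce to $\mathrm{Num}_{M\circ\sigma}(\bar n^m)$ and a leftover supply. The system is then solvable. Below its root tuple the head reaches only this numeral and $o'$, so it is $P(M\circ\sigma,0)$.

Claim (4) follows in the same way, by the choice of $k_0$. ∎

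### 4.3 Proof of Correctness

Fix an input $w$. Let $H(i,j)$ be the set of heads of the generated complete items with span $(i,j)$.

**Theorem 4.9 (Chart invariant)** *$H(i,i)=\emptyset$ and $H(j-1,j)=\{C(w_j)\}$. For $j\ge i+2$,*
$$H(i,j)=\{P(M(w_{i+1}\cdots w_j),k)\mid k\ge0\}.$$
*Every non-initial generated item with span $(i,j)$ is of one of three kinds:*

- *(a) complete, with AMRS $(\upsilon,1)\sqcup B$ for some $B\in H(i,j)$;*
- *(b) active, with AMRS $(\beta,1)\sqcup B$ for some $B\in H(i,j)$;*
- *(c) complete, with AMRS $((\beta,1)\sqcup B,\,2)\sqcup C(w_j)$ for some $B\in H(i,j-1)$.*

**Proof:** We first show, by induction on generation, that no other heads or items occur. The only active items with dot 0 are the predictions, which have empty spans. Moving their dot gives (a) or (b). By lemma 4.8(2), an item of kind (b) combines only with a lexical item, which gives (c). The new heads are those stated, by lemma 4.8(1), (3) and (4).

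Conversely, we show by induction on $j-i\ge2$ that all the stated phrases occur. The one with $k=0$ arises by lemma 4.8(4) if $j-i=2$. Otherwise it arises by lemma 4.8(3), from a member of $H(i,j-1)$ with enough layers. The rule $\upsilon$ produces the rest. ∎

#### 4.3.1 Soundness

**Lemma 4.10** *If $P(M,k)$ unifies with $A_s$, then the component of $0$ in $\Gamma_\Lambda(M)$ is finite.*

**Proof:** In the result of the unification, let $X_j$ be the node reached from $c$ by $j$ RST arcs. The numeral gives $c'=X_M$. Hence, for every link $\lambda=(a,b,a',b',\varepsilon)$ and every $i\le k$,
$$p_i^\lambda=X_{ai+b},\qquad q_i^\lambda=X_{a'i+b'+\varepsilon M}.\tag{2}$$
Since $\Lambda\ne\emptyset$ and $p_k^\lambda=o$, all the $X_j$ exist, and $X_j=o$ for all large $j$.

Let $\mathrm{val}(j)$ be the node reached from $X_j$ by two 1ST arcs, if there is one. At both ends of the $i$-th edge of $\lambda$, val is defined and takes the same value. This value is $x_i^\lambda$ if $i<k$, and $o$ if $i\ge k$.

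By $E_s$, $\mathrm{val}(0)$ has type **nil**. The same therefore holds throughout the component of 0, which consequently contains no $j$ with $X_j=o$. ∎

**Corollary 4.11** $L(G)\subseteq L$.

**Proof:** For $|w|\ge2$, combine theorem 4.9, lemma 4.10 and (1). If a single word $\sigma$ is not in $L$, then $\zeta=\mathit{nil}$ clashes with the pair $\langle\bar p\rangle$ of $A_s$. ∎

#### 4.3.2 Completeness

**Lemma 4.12** *If the component $Z$ of $0$ in $\Gamma_\Lambda(M)$ is contained in $\{0,\dots,k-1\}$, then $P(M,k)$ unifies with $A_s$.*

**Proof:** We exhibit a common solution. Take a graph with the following nodes:

- a pair $\Omega$, both of whose arcs lead to $\Omega$;
- a **nil** node $\nu$, and a pair $\mu$ with children $\nu$ and $\Omega$;
- pairs $X_0,\dots,X_{k-1}$, with the convention that $X_j=\Omega$ for $j\ge k$.

The RST arc of $X_j$ leads to $X_{j+1}$. Its 1ST arc leads to $\mu$ if $j\in Z$, and to $\Omega$ otherwise. Thus $\mathrm{val}(j)$ is $\nu$ on $Z$ and $\Omega$ elsewhere. As $Z$ is a component, val agrees at the two ends of every edge.

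Send each cell $c_j$ of the numeral to $X_j$. Send its variables $u_j$, the whole supply and $o$ to $\Omega$. Place $p_i^\lambda$ and $q_i^\lambda$ as in (2), and send $x_i^\lambda$ to $\mathrm{val}(ai+b)$. Since $a,a'\ge1$, the nodes of $p_k^\lambda$ and $q_k^\lambda$ are $\Omega$, as required. Anonymous variables and subterms take the nodes found at their positions.

This satisfies the equations of $P(M,k)$. It also satisfies $E_s$, with $c=X_0$ and $c'=X_M$, because $0\in Z$. Adding nodes for the root tuple completes the solution. ∎

**Corollary 4.13** $L\subseteq L(G)$.

**Proof:** For $|w|\ge2$, combine (1), lemma 4.12 and theorem 4.9.

For a single word $\sigma\in L$, the tag and the supply of $C(\sigma)$ meet open leaves of $A_s$, and $\zeta$ is open. Only the numeral and $E_s$ must be solved together. As there are no wires, the assignment above does this with $\{0\}$ in place of $Z$ and $k=1$. ∎

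#### 4.3.3 Off-line Parsability

**Theorem 4.14** *$G$ is totally ordered and off-line parsable.*

**Proof:** By theorem 4.9 and lemma 4.5, every $H(i,j)$ is a chain. By monotonicity, the items of each kind (a), (b), (c) with a given span form a chain too. The length and dot position of an item determine its kind, and determine an initial item of a given span uniquely. So $G$ is totally ordered.

Let $\beta'$ be $\beta$ with the additional equation $z=\langle z,z\rangle$. Put $f(A)=\beta'$ if $\beta'\preceq A$. Otherwise let $f(A)$ be the most general AMRS of the same length as $A$. Then $f(A)\preceq A$, and $f$ takes four values.

Items with equal span and length have equal dots, except when one is of kind (b) and the other of kind (c). In kind (b), $z$ is an open leaf, whereas kind (c) is subsumed by $\beta'$. Hence items with the same span and the same value of $f$ are comparable. ∎

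#### 4.3.4 Undecidability

To accommodate the success test of [14], let $G^+$ be obtained from $G$ by adding the rule $\gamma:A_s\Rightarrow\mathit{nil}$ and taking $\mathit{nil}$ as the start symbol.

**Theorem 4.15 (Universality)** *Let unification be performed without an occurs check. For every finite set WORDS and every r.e. $L\subseteq\mathrm{WORDS}^+$, there is a lexicon with one acyclic category per word such that:*

1. *$G$, with the fixed acyclic rules $\upsilon,\beta$ and start symbol $A_s$, is totally ordered and off-line parsable, and $L(G)=L$;*
2. *$G^+$ is off-line parsable, $L(G^+)=L$, and the parser of [14] succeeds with $G^+$ exactly on $L$.*

**Proof:** Part 1 is corollaries 4.11 and 4.13 together with theorem 4.14.

For part 2, every element of a rule body is a pair, so an item with head $\mathit{nil}$ never advances a dot. The only new items are thus the predictions of $\gamma$ and the complete items with AMRS $(\gamma,1)\sqcup B$, for $B\in H(i,j)$. For each span they form a chain. Redefining $f(A)=\gamma$ whenever $\gamma\preceq A$ separates them from the old items, whose heads are pairs.

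By part 1, a complete item with head $\mathit{nil}$ and span $(0,n)$ is generated iff $w\in L$. Every generated head is $\mathit{nil}$ or a pair, so $L(G^+)=L$. For the same reason, lemma 2.3 shows that such an item is generated iff one appears in a state. ∎

**Corollary 4.16** *When cycles are allowed, the languages of off-line parsable grammars are exactly the r.e. sets of non-empty strings. In particular, there is a single totally ordered, off-line parsable grammar for which no algorithm decides membership.*

**Proof:** Generated items can be enumerated, so every $L(G)$ is r.e. The converse is theorem 4.15. For the last claim, take $L$ undecidable. ∎

Cycles cannot be dispensed with in this result, since over acyclic structures the condition does guarantee termination ([16, theorem 5.4]). The number of rules cannot be lowered either, although one rule suffices if the lexicon is part of the input.

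**Theorem 4.17 (One rule)** *Every grammar with a single rule has a decidable language. However, given a possibly cyclic category for one word, it is undecidable whether that word is a sentence under the rule $\upsilon$ and the start symbol $A_s$. This holds even if the grammar is promised to be totally ordered and off-line parsable.*

**Proof:** If the only rule is unary, all sentences have one word and the language is finite. Otherwise each input has finitely many parse trees, and all of them can be tried.

For the second claim, give the word the category $P(\kappa N(y),0)$. By lemma 4.8(1), the generated heads are the phrases $P(\kappa N(y),k)$ for $k\ge0$. By lemma 4.5 and monotonicity the grammar is totally ordered, and an $f$ that depends only on length witnesses off-line parsability. By lemmas 4.10 and 4.12 and theorem 3.7, the word is a sentence iff $y\in K$. The set $K$ is undecidable. ∎

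## A Examples

We illustrate section 4.3 with one-element sets of links and $M=4$.

The link $(2,0,1,0,1)$ gives the edges $\{2i,i+4\}$. The component of 0 is the path $0,4,6,7$. Unifying $P(4,k)$ with $A_s$ collapses the list $X_0,X_1,\dots$ into $o$ from position $\min(2k,k+4)$ onwards.

| $k$ | First collapsed position | Collapsed part of the component | Unification |
|---|---|---|---|
| 0 | 0 | 0, 4, 6, 7 | fails |
| 1 | 2 | 4, 6, 7 | fails |
| 2 | 4 | 4, 6, 7 | fails |
| 3 | 6 | 6, 7 | fails |
| 4 | 8 | none | succeeds |

The link $(1,0,1,0,1)$ gives the edges $\{i,i+4\}$, and the component of 0 is $\{0,4,8,\dots\}$. Each application of $\upsilon$ moves the collapse one position further, but $\mathit{nil}$ always reaches it, so every unification fails.

In both cases the parser sees a strictly descending chain $P(4,0),P(4,1),\dots$. For the links of section 4, no algorithm can tell from $M$ which of the two behaviours occurs.
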